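# A Trichotomy for the Feasibility of Quantified Programs with Polyhedral Uncertainty Set over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantified integer program with polyhedral uncertainty set, an existential player tries to satisfy a system of constraints against a universal player who has to stay inside her own polytope. Deciding who wins is PSPACE-complete in general. We determine the complexity of this question for every fixed finite set of existential constraint types over a finite domain. Objective functions are not considered.

There are three cases. If the constraint types have a $k$-edge polymorphism, every lost instance is already lost on $k$ scenarios, whatever the number of stages. The problem is then in coNP, and in P for budgeted uncertainty. If they have an idempotent weak near-unanimity polymorphism but no edge polymorphism, the problem is PSPACE-complete, yet for each fixed number of stages polynomially many scenarios suffice and it is coNP-complete. Otherwise it is PSPACE-complete, and $\Sigma_{2T+1}^p$-complete for $T$ universal stages. In the last two cases a single budget suffices for hardness. The second case rests on a Helly-type theorem for powers of finite idempotent algebras with a weak near-unanimity operation.

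## 1 Introduction

Quantified Integer Programs (QIPs) describe decisions that are made in stages while an opponent reveals uncertain data. Hartisch, Ederer, Lorenz and Wolf [18] confined this opponent to a polytope. They showed that the resulting problem reduces to an ordinary QIP and is PSPACE-complete.

Their reduction adds new variables to the rows of the existential system and so changes the form of these rows. In applications the form matters, since a model often consists only of precedence constraints, or implications, or parity conditions. Two questions arise. For which constraint types is the game against a restricted opponent easier than the general case? And how many of her exponentially many scenarios are needed to show that the existential player loses? The second question asks how small a conclusive part of the deterministic equivalent program can be.

We answer both questions for every *constraint language* $\Gamma$, i.e., every fixed finite set of relations on a fixed finite domain from which the existential constraints are taken. The relations may be linear inequalities but do not have to be. We study the existence of a winning strategy, without an objective function. As in [18], the uncertainty set does not depend on existential decisions. It is either a general polyhedral set or a *budgeted* set, in which each universal variable has a nominal and a deviating value and the total number of deviations is bounded.

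The answer depends on two standard algebraic properties of $\Gamma$, which are recalled in Sect. 2. It is shown in Table 1, where $T\ge1$ is the number of universal blocks.

**Table 1.** The classification (Corollary 2). In the first row, the polyhedral problem is trivial if every relation of $\Gamma$ is empty or full.

| Idempotent polymorphisms of $\Gamma$ | Scenarios needed for fixed $T$ | Complexity for fixed $T$ | Complexity for arbitrary $T$ |
|---|---|---|---|
| a $k$-edge operation | at most $k$, independently of $T$ | budgeted: in P; polyhedral: coNP-complete | budgeted: in P; polyhedral: coNP-complete |
| a weak near-unanimity operation, but no edge operation | polynomially many, not bounded by a constant | coNP-complete | PSPACE-complete |
| no weak near-unanimity operation | exponentially many | $\Sigma^p_{2T+1}$-complete | PSPACE-complete |

The last two rows hold for both kinds of uncertainty set. In particular, under budgeted uncertainty every language gives a problem that is in P or PSPACE-complete.

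## 2 Previous and Related Work

Schaefer [24] classified Boolean constraint languages in 1978. The quantified Boolean problem is in P for Horn, dual Horn, affine and bijunctive languages and PSPACE-complete otherwise [12, 24]. Hemaspaandra [19] treated a bounded number of alternations. Bulatov [8] and Zhuk [27] classified the unquantified problem on all finite domains. For the quantified problem in which every variable ranges over the whole domain, we know of no classification on all finite domains. Zhuk and Martin [29] found coNP-complete, DP-complete and $\Theta_2^p$-complete cases, and Zhuk [28] proved that every case is in $\Pi_2^p$ or PSPACE-complete.

Restricted quantifiers have been used for modeling [3]. Bodirsky and Chen [6] studied the case in which each variable is restricted separately to a subset of the domain. Chen showed that suitable polymorphisms allow the full scenario set to be replaced by small ones [10]. He also proved coNP upper bounds for several classes of polymorphisms in a model where universal variables switch constraints on and off [11]. This is the closest predecessor of our Sect. 5.

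QIPs go back to Subramani [26] and budgeted uncertainty to Bertsimas and Sim [5]. Goerigk, Lendl and Wulf [16] proved that multistage robust versions of satisfiability are complete for the odd levels of the polynomial hierarchy and for PSPACE. Results of this kind are now known for many NP-complete base problems [17]. They correspond to the last row of Table 1, whose proof is routine. Our main contributions are the first two rows and the border between them.

We use the following notions from universal algebra. Throughout, $D=\{0,\dots,d-1\}$ with $d\ge2$, and $\Gamma$ is a finite set of relations on $D$.

**Definition 1 (Polymorphism).** *An operation $f:D^m\to D$ preserves a relation if applying $f$ coordinatewise to any $m$ of its tuples gives a tuple of the relation. It is a polymorphism of $\Gamma$ if it preserves all relations of $\Gamma$. It is idempotent if $f(a,\dots,a)=a$ for all $a$. We write $\mathbf D$ for the algebra on $D$ whose operations are all idempotent polymorphisms of $\Gamma$.*

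**Definition 2 (Weak Near-Unanimity and Edge Operations).** *A weak near-unanimity operation (WNU) is an idempotent operation $w$ of arity at least 3 with*
$$w(b,a,\dots,a)=w(a,b,a,\dots,a)=\dots=w(a,\dots,a,b)$$
*for all $a,b$. For $k\ge2$, a $k$-edge operation is an operation $e$ of arity $k+1$ with*
$$e(b,b,a,a,\dots,a)=e(b,a,b,a,\dots,a)=a$$
*and $e(a,\dots,a,b,a,\dots,a)=a$ whenever the single $b$ is in one of the positions $4,\dots,k+1$.*

A *subuniverse* of an algebra is a subset closed under all operations. A subuniverse of a product is *subdirect* if it projects onto every factor. A nonempty subuniverse $B$ of an algebra $C$ *absorbs* $C$ if some term operation of arity at least 2 has its value in $B$ whenever at most one argument is outside $B$. The algebra $C$ is *absorption-free* if no proper subuniverse absorbs it.

We rely on four published results.

**Fact 1** ([8, 27]; for edge operations already [20]). *If $\mathbf D$ has a WNU, then the satisfiability of a conjunction of constraints from $\Gamma$, in which some variables are fixed to constants, is decidable in polynomial time.*

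**Fact 2** ([9, 23]). *$\mathbf D$ has no WNU if and only if there are a subuniverse $B$ and a surjection $h:B\to\{0,1\}$ such that every operation $f$ of $\mathbf D$ has an index $i$ with $h(f(b_1,\dots,b_m))=h(b_i)$ for all $b_1,\dots,b_m\in B$.*

No projection on $\{0,1\}$ satisfies the edge identities. So if $\mathbf D$ has an edge operation, it has a WNU.

**Fact 3** (Absorption Theorem [2]). *Let $B$ and $C$ be finite absorption-free algebras in an idempotent variety with a WNU term. If a subdirect subuniverse $R$ of $B\times C$ is connected as a bipartite graph, then $R=B\times C$.*

**Fact 4** ([1, 4, 13]). *Suppose $\mathbf D$ has 4-ary operations $m_0,\dots,m_r$ with*
$$\begin{aligned}
&m_0(x,y,z,w)=x,\qquad m_r(x,y,z,w)=w,\qquad m_i(x,y,y,x)=x\ \text{ for all } i,\\
&m_i(x,x,w,w)=m_{i+1}(x,x,w,w)\ \text{ for even } i<r,\\
&m_i(x,y,y,w)=m_{i+1}(x,y,y,w)\ \text{ for odd } i<r.
\end{aligned}$$
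*Then $\mathbf D$ has an edge operation.*

Indeed, these are Day's identities for congruence modularity [13]. Since $\Gamma$ is finite, $\mathbf D$ is finitely related, so it has few subpowers by Barto's theorem [1]. This is equivalent to having an edge operation [4].

## 3 A Restriction with Regard to the Constraint Types

As in [18], the existential player is called "he" and the universal player "she".

**Definition 3 (Quantified Program over $\Gamma$).** *An instance has $n\ge2$ variables with values in $D$, arranged in possibly empty blocks*
$$\exists x^0\ \forall y^1\ \exists x^1\ \cdots\ \forall y^T\ \exists x^T .$$
*It has a conjunction $\varphi(x,y)$ of constraints, each of which applies a relation of $\Gamma$ to variables of either kind. Finally, it has an uncertainty set $U$ of allocations of $y=(y^1,\dots,y^T)$. The elements of $U$ are called scenarios.*

For scenarios $s,s'$ let $\tau(s,s')$ be the largest $t\in\{0,\dots,T\}$ such that they agree on $y^1,\dots,y^t$.

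**Definition 4 (Winning Strategy and Refutation).** *A winning strategy for $S\subseteq U$ is a family $(x_s)_{s\in S}$ of allocations of $x$ such that $\varphi(x_s,s)$ holds for all $s\in S$ and*
$$x_s\text{ and }x_{s'}\text{ agree on }x^0,\dots,x^{\tau(s,s')}\qquad\text{for all }s,s'\in S. \tag{1}$$
*A set $S\subseteq U$ without a winning strategy is a refutation. The instance is won if $U$ has a winning strategy, and lost otherwise.*

This is the game of [18], in which a universal move is legal if it can be completed to a point of $U$. An instance is lost exactly if it has a refutation. The conditions of Definition 4 form the *deterministic equivalent* of $S$. It consists of $|S|$ copies of $\varphi$ in which some variables are identified and some are fixed to constants.

**Definition 5 (Uncertainty Sets).**

- *A polyhedral set is given by a rational system $A^\forall y\le b^\forall$ and consists of its solutions with entries in $D$.*
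- *A budgeted set is given by values $\bar y_i,\hat y_i\in D$, not necessarily distinct, and an integer $g\ge0$. It consists of all $y$ with $y_i\in\{\bar y_i,\hat y_i\}$ for every $i$ and $y_i\neq\bar y_i$ for at most $g$ indices.*
- *A decision diagram is a layered directed multigraph with one source and one sink. It has one layer of edges for each universal variable, and its edges are labeled with values. It describes the set of label sequences of its source-sink paths.*

A budgeted instance becomes a polyhedral one as follows. Fix $y_i$ if $\bar y_i=\hat y_i$. Otherwise add a binary universal variable $\zeta_i$ to the block of $y_i$ and require $y_i=\bar y_i+(\hat y_i-\bar y_i)\zeta_i$. Finally, require $\sum_i\zeta_i\le g$.

A budgeted set also has a decision diagram of polynomial size, whose nodes count deviations. So does a polyhedral set given by bounds and a fixed number of rows with integer coefficients in unary. There the nodes store the partial row sums.

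An instance is won exactly if the sentence $\exists x^0\forall y^1\cdots\exists x^T\,(y\notin U\vee\varphi)$ is true over $D$. This is the idea behind the reduction in [18]. Hence all our problems are in PSPACE, and in $\Sigma_{2T+1}^p$ for fixed $T$. An empty $U$ counts as won, but all our hardness proofs use nonempty sets.

## 4 The Reduction to a Constant Number of Scenarios

In this section $\mathbf D$ has a $k$-edge operation $e$. It allows us to undo $k$ independent changes of a tuple.

**Lemma 1.** *Let $W\subseteq D^N$ be preserved by $e$, let $w\in D^N$, and let $I_1,\dots,I_k$ be disjoint sets of coordinates. Let $w^j$ differ from $w$ at most on $I_j$, and let $w^{12}$ combine the changes of $w^1$ and $w^2$. If $w^{12},w^1,\dots,w^k\in W$, then $w\in W$.*

*Proof.* We have $e(w^{12},w^1,\dots,w^k)=w$. On $I_j$ this is the $j$-th edge identity, and elsewhere it is idempotence. ∎

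The tuples to which we apply the lemma list the scenarios of a refutation. The changes replace a scenario by its nearest neighbor in the scenario tree.

**Theorem 1.** *If $\mathbf D$ has a $k$-edge operation, then every lost instance has a refutation with at most $k$ scenarios. This holds for every $T$ and every set $U$.*

*Proof.* Let $S$ be an inclusion-minimal refutation and assume $|S|\ge k+1$. Let $W$ be the set of families $(z_s)_{s\in S}$ of allocations of $y$ for which there is a family $(x_s)_{s\in S}$ satisfying (1) and $\varphi(x_s,z_s)$ for all $s$. The numbers $\tau(s,s')$ in (1) are those of the original scenarios, and the $z_s$ need not lie in $U$. Since $e$ is a polymorphism, it preserves $W$. Since $S$ is a refutation, the family $w=(s)_{s\in S}$ is not in $W$.

For $s\in S$ choose $s^+\in S\setminus\{s\}$ with $\tau(s,s^+)$ maximal. For every $s'\neq s$,
$$\tau(s^+,s')\ge\min\{\tau(s,s^+),\tau(s,s')\}=\tau(s,s').$$
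This gives a copying rule. If pairs $(x_{s'},z_{s'})$ for all $s'\ne s$ satisfy the conditions in the definition of $W$, then the conditions remain true when we set $(x_s,z_s)=(x_{s^+},z_{s^+})$.

Choose $s_1\in S$ and distinct $s_2,\dots,s_k\in S\setminus\{s_1,s_1^+\}$. Let $w^j$ arise from $w$ by replacing the entry at $s_j$ with $s_j^+$. By minimality, $S\setminus\{s_j\}$ has a winning strategy, so the copying rule gives $w^j\in W$.

Now take a witness for $w^2\in W$, discard its pair at $s_1$, and apply the copying rule at $s_1$. As $s_1^+\ne s_2$, the entry of $w^2$ at $s_1^+$ is still $s_1^+$. Therefore the result is a witness for $w^{12}\in W$. Lemma 1 gives $w\in W$, a contradiction. ∎

There can still be exponentially many sets of $k$ scenarios. For a decision diagram, polynomially many tests are enough. The use of canonical paths below is modeled on test sets for formal languages [22].

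**Lemma 2.** *Let a decision diagram with edge set $E$ and labels in $D^k$ describe a set $L$. In polynomial time one can compute $L_0\subseteq L$ with $|L_0|\le(|E|+1)^{k-1}$ such that every relation $W$ that is preserved by $e$ and contains $L_0$ also contains $L$.*

*Proof.* Order the edges, and compare paths with the same endpoints lexicographically. Call a path *least* if it is the first path between its endpoints. Empty paths are least. Let $L_0$ consist of the labels of those source-sink paths that are made of at most $k-1$ single edges, with least paths before, between and after them. Such a path is determined by the single edges. This gives the bound and the algorithm.

Suppose $L_0\subseteq W$, and let $P$ be the first source-sink path whose label is not in $W$. Repeatedly cut off the shortest initial segment of the remaining path that is not least. Each such segment is a least path followed by one edge, and the final remainder is least. The label of $P$ is not in $L_0$, so we obtain at least $k$ segments.

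Replacing one or more of these segments by the least paths with the same endpoints gives an earlier path, whose label is in $W$. By Lemma 1 the label of $P$ is in $W$, a contradiction. ∎

**Theorem 2.** *Let $\mathbf D$ have an edge operation, and let $T$ be part of the input. Deciding whether an instance is won is in coNP for polyhedral sets. It is in P for sets given by decision diagrams, and hence for budgeted sets.*

*Proof.* A refutation with at most $k$ scenarios can be verified in polynomial time by Fact 1. With Theorem 1 this proves the first claim.

For the second, consider a vector $\sigma=(\sigma_{ij})_{1\le i<j\le k}$ with entries in $\{0,\dots,T\}$. There are polynomially many such vectors. Define two sets of $k$-tuples $(z_1,\dots,z_k)$ of allocations of $y$.

- $L_\sigma$ contains the tuples in $U^k$ in which $z_i$ and $z_j$ agree on $y^1,\dots,y^{\sigma_{ij}}$ for all $i<j$.
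- $W_\sigma$ contains the tuples for which there are $x_1,\dots,x_k$ such that $\varphi(x_i,z_i)$ holds for all $i$, and $x_i$ and $x_j$ agree on $x^0,\dots,x^{\sigma_{ij}}$ for all $i<j$.

If the instance is won, then $L_\sigma\subseteq W_\sigma$ for all $\sigma$. If it is lost, list a refutation from Theorem 1 as $(z_1,\dots,z_k)$, with repetitions if necessary. This tuple is in $L_\sigma\setminus W_\sigma$ for $\sigma_{ij}=\tau(z_i,z_j)$. So it suffices to test these inclusions.

A diagram for $L_\sigma$ is obtained from the layerwise product of $k$ copies of the diagram for $U$ by deleting the edges that violate a required agreement. The relation $W_\sigma$ is preserved by $e$, and membership in it is decidable in polynomial time by Fact 1. By Lemma 2, polynomially many membership tests decide whether $L_\sigma\subseteq W_\sigma$. ∎

## 5 The Reduction to Polynomially Many Scenarios

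We now assume only that $\mathbf D$ has a WNU. For $T=1$, each scenario restricts the first-stage decision to a subuniverse of a power of $\mathbf D$, and the instance is lost if these subuniverses have no common point. We therefore need an analogue of Helly's theorem.

We will shrink the domains of the coordinates while keeping many of the subuniverses intersecting. Passing to absorbing subuniverses and to congruence classes is a standard device [2, 27]. Here each step costs a polynomial factor, so we can afford only a constant number of steps. For this reason we shrink all coordinates with the same domain at once.

We begin with a known consequence of the Absorption Theorem. An algebra is *simple* if it has exactly two congruences.

**Lemma 3.** *Let $E$ be a simple absorption-free quotient of a subalgebra of $\mathbf D$. Every subdirect subuniverse $R$ of $E^m$ is isomorphic to $E^r$ for some $r\le m$.*

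*Proof.* First, $E^r$ is absorption-free, by induction on $r$. If $B$ absorbs $E^{r-1}\times E$, its projection absorbs $E^{r-1}$ and so equals $E^{r-1}$. Each fiber $\{a:(u,a)\in B\}$ is then nonempty. It absorbs $E$ by idempotence, and so equals $E$.

Now use induction on $m$, the case $m\le1$ being clear. Regard $R$ as a subdirect subuniverse of $R_1\times E$, where $R_1\cong E^r$ is the projection onto the first $m-1$ coordinates. Being connected in the bipartite graph $R$ is a congruence of $E$. If it is equality, every element of $R_1$ has exactly one neighbor, so $R\cong R_1$. Otherwise $R$ is connected, and Fact 3 gives $R=R_1\times E$. ∎

A *box* is a product $P=P_1\times\dots\times P_N$ of nonempty subuniverses of $\mathbf D$. A family of subuniverses of $\mathbf D^N$ is *$s$-intersecting in $P$* if any $s$ or fewer of its members have a common point in $P$.

**Lemma 4.** *There is an integer $\kappa\ge1$, depending only on $\mathbf D$, with the following property. Let $N\ge2$ and $s\ge1$, and let a family $\mathcal R$ be $(N^\kappa s)$-intersecting in a box $P$. Let $C$ be a subuniverse of $\mathbf D$ with $|C|\ge2$, and put $J=\{j:P_j=C\}$. Then $\mathcal R$ is $s$-intersecting in a box $P'\subseteq P$ with $P'_j\ne C$ for all $j\in J$.*

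*Proof.* We will assign an integer $\mu(R)\in\{0,\dots,N^\kappa-1\}$ to each nonempty subuniverse $R\subseteq P$. It will be monotone under inclusion and have the following property.

> (∗) There is a nonempty subuniverse $R^*\subseteq R$ with $\mathrm{pr}_jR^*\ne C$ for all $j\in J$ that meets every nonempty subuniverse $R'\subseteq R$ with $\mu(R')=\mu(R)$.

This implies the lemma. Start with $R=P$. As long as intersecting $R$ with at most $s$ members of $\mathcal R$ lowers $\mu$, do so. There are at most $N^\kappa-1$ such steps. Thus every intersection considered involves at most $N^\kappa s$ members and is nonempty. For the final $R$, the intersection $R'$ of $R$ with any $s$ or fewer members has $\mu(R')=\mu(R)$, so it meets $R^*$. We can take $P'_j=\mathrm{pr}_jR^*$ for all $j$.

*Case 1: a proper subuniverse $B$ absorbs $C$.* Let the operation $t$ of arity $r$ witness this. Say that $R$ *reaches* $I\subseteq J$ if some tuple of $R$ has all its entries on $I$ in $B$.

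If $R$ reaches all subsets of $I$ with fewer than $r$ elements, then it reaches $I$. This follows by induction on $|I|$. For $|I|\ge r$, choose distinct $i_1,\dots,i_r\in I$ and apply $t$ to tuples that witness $I\setminus\{i_1\},\dots,I\setminus\{i_r\}$. In each coordinate of $I$, all arguments are in $C$ and at most one is outside $B$.

Let $\mu(R)$ be the number of sets with fewer than $r$ elements that $R$ reaches. It is monotone and at most $(N+1)^{r-1}$. Let $I$ be a maximal set reached by $R$, and let $R^*$ consist of the tuples of $R$ whose entries on $I$ are in $B$. For $j\in I$ we have $\mathrm{pr}_jR^*\subseteq B$. For $j\in J\setminus I$, maximality shows that $\mathrm{pr}_jR^*$ is disjoint from $B$. If $R'\subseteq R$ and $\mu(R')=\mu(R)$, then $R'$ reaches the same small sets as $R$. Hence it reaches $I$ and meets $R^*$.

*Case 2: $C$ is absorption-free.* Let $\theta$ be a maximal proper congruence of $C$. Then $E=C/\theta$ is simple. It is absorption-free, because preimages of absorbing subuniverses absorb.

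Put $J(R)=\{j\in J:\mathrm{pr}_jR=C\}$, and let $\bar R$ be the image of $R$ in $E^{J(R)}$. By Lemma 3, $|\bar R|=|E|^{\rho(R)}$ for an integer $\rho(R)\le N$. Both $|J(R)|$ and $\rho(R)$ are monotone. Let $\mu(R)\le 2N$ be their sum.

Let $R^*$ be the preimage in $R$ of one element of $\bar R$. It is a subuniverse by idempotence. For $j\in J(R)$ the set $\mathrm{pr}_jR^*$ lies in one $\theta$-class, and for $j\in J\setminus J(R)$ already $\mathrm{pr}_jR\neq C$. If $R'\subseteq R$ and $\mu(R')=\mu(R)$, then $J(R')=J(R)$ and $\bar R'=\bar R$. Hence $R'$ meets $R^*$.

There are finitely many choices of $C$, so one $\kappa$ serves for all of them. ∎

**Theorem 3.** *If $\mathbf D$ has a WNU, there is an integer $c\ge1$ such that for all $N\ge2$, every family of subuniverses of $\mathbf D^N$ with empty intersection has a subfamily of at most $N^c$ members with empty intersection.*

*Proof.* List the subuniverses of $\mathbf D$ with at least two elements as $C_1,\dots,C_\ell$, in order of nonincreasing size, and put $c=\kappa\ell$. Suppose a family is $N^c$-intersecting in $D^N$. Apply Lemma 4 with $C=C_1,\dots,C_\ell$ in turn.

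After step $i$ the family is $N^{\kappa(\ell-i)}$-intersecting in a box with no factor among $C_1,\dots,C_i$. An earlier set cannot reappear, because factors only shrink and the list is ordered by size. After step $\ell$ the box is a single point, and the family is 1-intersecting in it. This point belongs to every member. ∎

The proof does not use that $\Gamma$ is finite. It applies to every finite idempotent algebra with a WNU term. We now use it once per stage.

**Theorem 4.** *If $\mathbf D$ has a WNU, then every lost instance has a refutation with at most $n^{(2c)^T}$ scenarios, where $c$ is the constant of Theorem 3. This holds for every set $U$.*

*Proof.* The *$t$-prefix* of a scenario is its restriction to $y^1,\dots,y^t$. Put $m_0=1$ and $m_{t+1}=(nm_t)^c$. We construct refutations $S_t$ with at most $m_t$ distinct $t$-prefixes, starting from $S_0=U$.

In the deterministic equivalent of $S_t$, the block $x^i$ has one copy for each $i$-prefix. So the copies of $x^0,\dots,x^t$ contain at most $N=nm_t$ variables. After adding unused coordinates, we regard their allocations as points of $D^N$.

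For each $(t+1)$-prefix $v$ of $S_t$, let $R_v$ be the set of points that can be extended to satisfy the copies of $\varphi$ for all scenarios of $S_t$ with prefix $v$. An idempotent polymorphism preserves the constraints and the constants in these copies. Hence $R_v$ is a subuniverse of $\mathbf D^N$.

The extensions for different $v$ use disjoint sets of further variables. Since $S_t$ is a refutation, it follows that $\bigcap_vR_v=\emptyset$. By Theorem 3, at most $N^c=m_{t+1}$ of the sets $R_v$ already have empty intersection. The scenarios of $S_t$ with these prefixes form a refutation $S_{t+1}$.

Finally, $|S_T|\le m_T$, and $m_t\le n^{(2c)^t}$ by induction. ∎

**Corollary 1.** *If $\mathbf D$ has a WNU and $T$ is fixed, deciding whether an instance is won is in coNP for all uncertainty sets of Definition 5. This includes the ordinary quantified problem, in which the universal player is unrestricted.*

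*Proof.* The refutation of Theorem 4 has polynomial size and can be verified by Fact 1. ∎

## 6 The Polynomial-Time Reductions from Quantified Boolean Formulas

We first describe two tools. For each $a\in D$ we add to $y^1$ a variable whose nominal and deviating values are both $a$. This lets us use constants in $\varphi$.

The *indicator system* of order $m$ [21] has one variable for each element of $D^m$, so its allocations are operations $D^m\to D$. For each relation of $\Gamma$ and each choice of $m$ of its tuples, it has the constraint that the coordinatewise image of these tuples is in the relation. We replace the variable with index $(a,\dots,a)$ by the constant $a$. The solutions are then exactly the $m$-ary operations of $\mathbf D$.

Now suppose that $\mathbf D$ has no edge operation. We will construct a switch, operated by one universal variable, that either ties two groups of variables together or leaves them independent. Bova, Chen and Valeriote [7] used the failure of congruence modularity in a similar way to prove that comparing formulas is hard. The identities below are of the kind studied in [14], and the coordinatewise induction is in the spirit of the local tests of [15].

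Let $F\subseteq D^{D^2}$ be the algebra of binary operations of $\mathbf D$, and let $\pi_1,\pi_2\in F$ be the projections. For $p,q\in D^m$, let $G_{p,q}$ be the subuniverse of $\mathbf D^m\times F\times F$ generated by
$$(p,\pi_1,\pi_1),\ (p,\pi_2,\pi_2),\ (q,\pi_1,\pi_1),\ (q,\pi_2,\pi_2),\ (q,\pi_1,\pi_2),\ (q,\pi_2,\pi_1). \tag{2}$$
Its elements are the images of these six triples under the 6-ary operations of $\mathbf D$. Let $H_{p,q}$ be the graph on $F$ in which $f$ and $f'$ are adjacent if $(p,f,f')\in G_{p,q}$. It is undirected, since exchanging the last two components permutes the triples in (2).

**Lemma 5.** *If $\mathbf D$ has no edge operation, there are distinct $p,q\in D$ such that $\pi_1$ and $\pi_2$ lie in different components of $H_{p,q}$.*

*Proof.* For $p=q$ the projections are adjacent. So assume, for a contradiction, that they are connected in $H_{p,q}$ for all $p,q\in D$. We first show by induction on $m$ that the same holds for all $p,q\in D^m$.

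Write $p=(p',p_m)$ and $q=(q',q_m)$. It suffices to connect the endpoints $f,f'$ of any edge of $H_{p',q'}$ within $H_{p,q}$. Such an edge comes from an operation $t$ with
$$t(p',p',q',q',q',q')=p',\quad f=t(\pi_1,\pi_2,\pi_1,\pi_2,\pi_1,\pi_2),\quad f'=t(\pi_1,\pi_2,\pi_1,\pi_2,\pi_2,\pi_1).$$
Put $r=t(p_m,p_m,q_m,q_m,q_m,q_m)$. By idempotence,
$$G=\{(a,u,v):((p',a),u,v)\in G_{p,q}\}$$
is a subuniverse of $\mathbf D\times F\times F$. Applying $f$ and $f'$ to the first two triples of (2) shows that $G$ contains $(p_m,f,f)$ and $(p_m,f',f')$. Next apply $t$ to the first four triples of (2), followed by the triples numbered $(3,4)$, $(4,3)$, $(5,6)$ or $(6,5)$. This shows that $G$ contains $(r,f,f)$, $(r,f',f')$, $(r,f,f')$ and $(r,f',f)$.

The map $u\mapsto u(f,f')$ is an endomorphism of $F$ that sends $\pi_1$ to $f$ and $\pi_2$ to $f'$. Applied to the last two components, it sends the generators of $G_{p_m,r}$ into $G$, and hence all of $G_{p_m,r}$. So it turns a path from $\pi_1$ to $\pi_2$ in $H_{p_m,r}$ into a walk from $f$ to $f'$ in $H_{p,q}$. This completes the induction.

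Now take $m=d^2$, $p=\pi_1$ and $q=\pi_2$. A path from $\pi_1$ to $\pi_2$ in $H_{p,q}$ gives operations $t_1,\dots,t_\ell$ with
$$\begin{aligned}
&t_i(x,x,y,y,y,y)=x, &&t_i(x,y,x,y,y,x)=t_{i+1}(x,y,x,y,x,y),\\
&t_1(x,y,x,y,x,y)=x, &&t_\ell(x,y,x,y,y,x)=y.
\end{aligned}$$
Define operations in the variables $(x,y,z,w)$ by
$$m_0=x,\quad m_{2i-1}=t_i(x,w,y,z,y,z),\quad m_{2i}=t_i(x,w,y,z,z,y),\quad m_{2\ell+1}=w.$$
On $(x,y,y,x)$ they all have the value $x$, by the first identity. On $(x,y,y,w)$ both $m_{2i-1}$ and $m_{2i}$ equal $t_i(x,w,y,y,y,y)$. On $(x,x,w,w)$ the other three identities give $m_{2i}=m_{2i+1}$ for $0\le i\le\ell$. By Fact 4, $\mathbf D$ has an edge operation, a contradiction. ∎

Fix such $p$ and $q$, and write $f\sim f'$ if $f$ and $f'$ are in the same component of $H_{p,q}$. A *guard* is a universal variable with nominal value $q$ (open) and deviating value $p$ (closed). A *port* is a family of variables $u(a,b)$ for $a,b\in D$, in which $u(a,a)$ is the constant $a$. We can form the two ports $\pi_1$ and $\pi_2$ from constants. In all other ports the remaining variables are existential.

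A *switch* with guard $\gamma$ between ports $u$ and $v$ is a copy of the indicator system of order 6 with the following replacements:

- the variable with index $(p,p,q,q,q,q)$ is replaced by $\gamma$;
- for $a\neq b$, the variable with index $(a,b,a,b,a,b)$ is replaced by $u(a,b)$;
- for $a\neq b$, the variable with index $(a,b,a,b,b,a)$ is replaced by $v(a,b)$.

These indices are distinct and nonconstant. The remaining variables of the copy are placed in the last existential block. The switch can be satisfied exactly if $(\gamma,u,v)\in G_{p,q}$. Thus a closed switch forces $u\sim v$. For $u,v\in\{\pi_1,\pi_2\}$, the switch can be satisfied whenever it is open or $u=v$.

Let $\chi$ be a conjunction of $r\ge1$ clauses, each a nonempty disjunction of guards, where closed means true. A *$\chi$-link* between $u$ and $v$ is a chain of $r+1$ ports from $u$ to $v$, whose inner ports are new and lie in the last block. Between the $j$-th port and the next there is one switch for each guard of the $j$-th clause. Links have two properties.

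- **(L1)** If $\chi$ is true, the link forces $u\sim v$.
- **(L2)** If $u,v\in\{\pi_1,\pi_2\}$, and $u=v$ or $\chi$ is false, the link can be satisfied.

For (L2) with $u\neq v$, change the value along the chain at a false clause.

**Theorem 5.** *Let $\mathbf D$ have no edge operation. For budgeted sets, deciding whether an instance is won is PSPACE-hard, and it is coNP-hard for $T=1$. There are lost budgeted instances with $T=1$ in which every refutation has $\Omega(n)$ scenarios.*

*Proof.* Let $\Phi=Q_1z_1\cdots Q_Tz_T\,\psi$ be a quantified Boolean formula with $\psi$ in conjunctive normal form. Deciding its truth is PSPACE-complete [25]. We build an instance that is lost exactly if $\Phi$ is true. An existential quantifier of $\Phi$ becomes a parallel connection and a universal one a series connection.

The block $y^i$ contains two guards $\gamma_{i,0}$ and $\gamma_{i,1}$, which stand for the literals $\neg z_i$ and $z_i$. In this way $\psi$ is read as a formula in the guards. The budget is $T$. Put
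$$\nu=\bigwedge_{i=1}^T(\gamma_{i,0}\vee\gamma_{i,1}).$$
Because of the budget, a scenario satisfies $\nu$ exactly if it closes precisely one guard of each pair. Call these scenarios *proper*. They correspond to the truth assignments.

Let $u_0=\pi_1$ and $v_0=\pi_2$. For $1\le i\le T$ the block $x^i$ contains ports $u_i$ and $v_i$. If $Q_i=\forall$, the block $x^{i-1}$ contains a further port $w_i$. For $b\in\{0,1\}$ define
$$(\alpha_{i,b},\beta_{i,b})=\begin{cases}(u_{i-1},v_{i-1})&\text{if }Q_i=\exists,\\(u_{i-1},w_i)&\text{if }Q_i=\forall,\ b=0,\\(w_i,v_{i-1})&\text{if }Q_i=\forall,\ b=1.\end{cases}$$
Add a $(\nu\wedge\gamma_{i,b})$-link between $\alpha_{i,b}$ and $u_i$, and another between $\beta_{i,b}$ and $v_i$. Finally, add a $(\nu\wedge\psi)$-link between $u_T$ and $v_T$. The instance has polynomial size.

*Suppose $\Phi$ is true and there is a winning strategy.* We claim that $u_i\sim v_i$ after every partial assignment $(b_1,\dots,b_i)$ for which the remaining formula is true. For $i=T$ this is (L1) for the last link.

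Assume the claim for $i$, and consider $(b_1,\dots,b_{i-1})$ with a true remaining formula. By (1), this prefix determines $u_{i-1}$, $v_{i-1}$ and, if present, $w_i$. For either value of $b_i$, complete the assignment to a proper scenario. Then (L1) gives $\alpha_{i,b_i}\sim u_i$ and $\beta_{i,b_i}\sim v_i$. If $Q_i=\exists$, one value of $b_i$ keeps the formula true, and we get $u_{i-1}\sim v_{i-1}$. If $Q_i=\forall$, both values do, and we get $u_{i-1}\sim w_i\sim v_{i-1}$.

For $i=0$ the claim says $\pi_1\sim\pi_2$, which contradicts Lemma 5. So the instance is lost.

*Suppose $\Phi$ is false.* The existential player uses only the port values $\pi_1$ and $\pi_2$. As long as precisely one guard of each pair has been closed, he maintains that $u_i=v_i$ or the remaining formula is false. This holds for $i=0$.

If $Q_i=\forall$, he first chooses $w_i$. When $u_{i-1}=v_{i-1}$, he takes their common value. Otherwise some value $b$ of $z_i$ keeps the formula false. He takes $w_i=v_{i-1}$ if $b=0$ and $w_i=u_{i-1}$ if $b=1$, so that $\alpha_{i,1-b}=\beta_{i,1-b}$. For either quantifier, after the universal move $b_i$ he sets $(u_i,v_i)=(\alpha_{i,b_i},\beta_{i,b_i})$. The invariant is preserved.

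In a proper scenario every link with a true condition now has equal ends, so all links can be satisfied by (L2). If some pair does not have precisely one closed guard, he sets all later $u_i,v_i,w_i$ to $\pi_1$. Then $\nu$ is false at the end of the game, and (L2) applies to all links. So the instance is won. Since PSPACE is closed under complement, the first claim follows.

For $T=1$, take a formula $\psi$ in $m$ variables. Put all $m$ pairs of guards in one block, with budget $m$, and use a single $(\nu\wedge\psi)$-link between $\pi_1$ and $\pi_2$. This instance is lost exactly if $\psi$ is satisfiable.

For the last claim, take ports $u_0=\pi_1$ and $u_m=\pi_2$, and ports $u_1,\dots,u_{m-1}$ in $x^0$. Join $u_{i-1}$ and $u_i$ by a switch with its own guard $\gamma_i$, and let the budget be 1. The $m$ scenarios that close a guard force $\pi_1\sim\pi_2$, so the instance is lost. If the scenario that closes $\gamma_i$ is omitted, he wins with $u_0=\dots=u_{i-1}=\pi_1$ and $u_i=\dots=u_m=\pi_2$. There are $O(m)$ variables. ∎

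**Theorem 6.** *Let $\mathbf D$ have no WNU. For budgeted sets and each fixed $T\ge1$, deciding whether an instance is won is $\Sigma_{2T+1}^p$-hard. There are lost budgeted instances with $T=1$ in which every refutation has $2^{\Omega(n)}$ scenarios.*

*Proof.* Take $B$ and $h$ from Fact 2. For a clause on three Boolean variables, let $K\subseteq B^3$ be the set of triples whose image under $h$ satisfies it. By Fact 2, all operations of $\mathbf D$ preserve $K$. Write the tuples of $K$ as the columns of a matrix. Its three rows are distinct nonconstant elements of $D^{|K|}$. In the solutions of the indicator system of order $|K|$, the three variables with these indices take exactly the triples of $K$.

Given a quantified 3-CNF formula with $2T+1$ alternating blocks, the first and last existential, replace each clause by such a system. Put the auxiliary variables in the last block. Give every universal variable of the formula a nominal value in $h^{-1}(0)$ and a deviating value in $h^{-1}(1)$, and let the budget allow all deviations. Strategies translate in both directions through $h$. So the instance is won exactly if the formula is true, and this is $\Sigma_{2T+1}^p$-hard to decide [25].

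For the second claim, apply the construction to
$$\exists x\in\{0,1\}^m\ \forall y\in\{0,1\}^m:\ x\neq y,$$
written with $O(m)$ clauses and auxiliary variables in the last block. This instance is lost. If any of its $2^m$ scenarios is omitted, he wins by choosing that scenario as $x$. ∎

**Corollary 2 (Classification).** *Let $\Gamma$ be a finite constraint language on a finite domain with at least two elements. For the problem of deciding whether a quantified program over $\Gamma$ is won, exactly one of the following cases applies.*

1. *$\mathbf D$ has a $k$-edge operation for some $k$. Lost instances have refutations of size at most $k$. For budgeted sets the problem is in P. For polyhedral sets it is coNP-complete, unless every relation of $\Gamma$ is empty or full. These statements hold for each fixed $T\geq 1$ and for arbitrary $T$.*
2. *$\mathbf D$ has a WNU but no edge operation. For budgeted and for polyhedral sets, the problem is coNP-complete for each fixed $T\ge1$ and PSPACE-complete for arbitrary $T$. For fixed $T\ge1$, the size of a smallest refutation is bounded by a polynomial but not by a constant.*
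3. *$\mathbf D$ has no WNU. For budgeted and for polyhedral sets, the problem is $\Sigma_{2T+1}^p$-complete for each fixed $T\ge1$ and PSPACE-complete for arbitrary $T$. Smallest refutations can have exponential size already for $T=1$.*

*Proof.* After Theorems 1, 2 and 4–6, Corollary 1 and the remarks in Sect. 3, only the hardness in the first case remains. Let $R\in\Gamma$ be neither empty nor full, and choose tuples $a\in R$ and $a'\notin R$. Given a 3-CNF formula $\psi$, take binary universal variables for its variables and one more binary universal variable $\zeta$. For each clause, require that the values of its literals sum to at least $\zeta$. Add universal variables $y'$ with $y'=a+(a'-a)\zeta$, and let $\varphi$ be the single constraint $R(y')$. The uncertainty set is nonempty, and the instance is lost exactly if $\psi$ is satisfiable. ∎

## 7 Example

Each of the three cases occurs for simple linear rows.

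**Two variables per row.** Every inequality $\alpha x+\beta y\le\delta$ on $D$ is preserved by the median of three values. The operation $e(a_1,a_2,a_3,a_4)=\operatorname{med}(a_2,a_3,a_4)$ is a 3-edge operation. So for a fixed domain, programs made of bounds and such rows are decidable in polynomial time under budgeted uncertainty, for any number of stages. The same holds for programs made of linear congruences modulo $d$ of bounded arity, which have the 2-edge operation $a_2+a_3-a_1 \bmod d$.

**Implications.** Let $D=\{0,1\}$ and let every row have the form
$$x+y-z\le1. \tag{3}$$
The minimum of three values is a WNU that preserves (3). Here a switch needs only two rows, with single variables as ports:
$$\gamma+u-v\le1,\qquad\gamma+v-u\le1.$$
Consider the instance
$$\exists u_1,\dots,u_{m-1}\ \ \forall\gamma_1,\dots,\gamma_m:\qquad \gamma_i+u_{i-1}-u_i\le1,\quad\gamma_i+u_i-u_{i-1}\le1\quad(1\le i\le m)$$
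with $u_0=0$, $u_m=1$ and the uncertainty set $\sum_i\gamma_i\le1$. The existential player has to change from 0 to 1 somewhere, and the universal player closes that switch. All $m$ scenarios with a closed switch are needed in a refutation. By Theorem 1 there is no edge polymorphism, so the second case applies.

When the universal player is restricted only by bounds, programs with rows (3) are quantified Horn formulas and are decidable in polynomial time [12]. One budget row for the universal player makes them PSPACE-complete. Consequently, unless P = PSPACE, no polynomial-time reduction can remove the uncertainty set, as the one in [18] does, and also keep all rows in the form (3).

**Partitioning rows.** The only polymorphisms of $x+y+z=1$ on $\{0,1\}$ are the projections. The third case applies, and the problem is $\Sigma_3^p$-complete already for $T=1$.

## 8 Conclusion

We classified the feasibility problem for quantified programs with polyhedral or budgeted uncertainty set over all finite constraint languages on finite domains. For a fixed number of stages, the three cases correspond to refutations of constant, polynomial and exponential size. Only in the first case does the problem escape PSPACE-hardness when the number of stages grows, unless coNP = PSPACE.

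The hardness proofs use the uncertainty set to fix variables, to restrict them to two values and to couple them. They therefore do not classify the problem with an unrestricted universal player, although our upper bounds apply to it. Two further questions remain open here. The exponent in Theorem 4 grows exponentially with $T$, and we do not know whether $n^{O(T)}$ scenarios always suffice. Also, a bound on a linear objective is a row of unbounded arity, so the optimization problem needs a classification of its own.

## References

1. Barto, L.: Finitely related algebras in congruence modular varieties have few subpowers. J. Eur. Math. Soc. **20**(6), 1439–1471 (2018)
2. Barto, L., Kozik, M.: Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Log. Methods Comput. Sci. **8**(1) (2012)
3. Benedetti, M., Lallouet, A., Vautard, J.: QCSP made practical by virtue of restricted quantification. In: IJCAI 2007, pp. 38–43 (2007)
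4. Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Varieties with few subalgebras of powers. Trans. Amer. Math. Soc. **362**(3), 1445–1473 (2010)
5. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Math. Program. **98**, 49–71 (2003)
6. Bodirsky, M., Chen, H.: Relatively quantified constraint satisfaction. Constraints **14**(1), 3–15 (2009)
7. Bova, S., Chen, H., Valeriote, M.: Generic expression hardness results for primitive positive formula comparison. Inf. Comput. **222**, 108–120 (2013)
8. Bulatov, A.: A dichotomy theorem for nonuniform CSPs. In: FOCS 2017, pp. 319–330 (2017)
9. Bulatov, A., Jeavons, P.: Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden (2001)
10. Chen, H.: The complexity of quantified constraint satisfaction: collapsibility, sink algebras, and the three-element case. SIAM J. Comput. **37**(5), 1674–1701 (2008)
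11. Chen, H.: Existentially restricted quantified constraint satisfaction. Inf. Comput. **207**(3), 369–388 (2009)
12. Creignou, N., Khanna, S., Sudan, M.: Complexity Classifications of Boolean Constraint Satisfaction Problems. SIAM, Philadelphia (2001)
13. Day, A.: A characterization of modularity for congruence lattices of algebras. Canad. Math. Bull. **12**, 167–173 (1969)
14. Dent, T., Kearnes, K.A., Szendrei, Á.: An easy test for congruence modularity. Algebra Universalis **67**, 375–392 (2012)
15. Freese, R., Valeriote, M.: On the complexity of some Maltsev conditions. Int. J. Algebra Comput. **19**(1), 41–77 (2009)
16. Goerigk, M., Lendl, S., Wulf, L.: On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011 (2022)
17. Grüne, C., Johannes, B., Orlin, J.B., Wulf, L.: Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350 (2026)
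18. Hartisch, M., Ederer, T., Lorenz, U., Wolf, J.: Quantified integer programs with polyhedral uncertainty set. In: CG 2016. LNCS, vol. 10068, pp. 156–166. Springer (2016)
19. Hemaspaandra, E.: Dichotomy theorems for alternation-bounded quantified Boolean formulas. arXiv:cs/0406006 (2004)
20. Idziak, P., Marković, P., McKenzie, R., Valeriote, M., Willard, R.: Tractability and learnability arising from algebras with few subpowers. SIAM J. Comput. **39**(7), 3023–3037 (2010)
21. Jeavons, P., Cohen, D., Gyssens, M.: How to determine the expressive power of constraints. Constraints **4**(2), 113–131 (1999)
22. Karhumäki, J., Plandowski, W., Rytter, W.: Polynomial size test sets for context-free languages. J. Comput. Syst. Sci. **50**(1), 11–19 (1995)
23. Maróti, M., McKenzie, R.: Existence theorems for weakly symmetric operations. Algebra Universalis **59**, 463–489 (2008)
24. Schaefer, T.J.: The complexity of satisfiability problems. In: STOC 1978, pp. 216–226 (1978)
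25. Stockmeyer, L.J.: The polynomial-time hierarchy. Theor. Comput. Sci. **3**(1), 1–22 (1976)
26. Subramani, K.: Analyzing selected quantified integer programs. In: IJCAR 2004. LNCS, vol. 3097, pp. 342–356. Springer (2004)
27. Zhuk, D.: A proof of the CSP dichotomy conjecture. J. ACM **67**(5), Article 30 (2020)
28. Zhuk, D.: $\Pi_2^P$ vs PSpace dichotomy for the quantified constraint satisfaction problem. arXiv:2404.03844 (2024)
29. Zhuk, D., Martin, B.: QCSP monsters and the demise of the Chen conjecture. J. ACM **69**(5), Article 35 (2022)
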